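\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\bm{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{\sc Sphere Packing and the Efficiency of Trials with Cross-Cluster Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates of convergence do not determine how many clusters a trial with cross-cluster interference should have, what shape they should take, or which units to analyze. We derive an efficiency bound over all designs and tests and show that it is governed by sphere packing. Suppose units are evenly spread over a large convex region of area $V$, outcomes have bounded variance and logarithmically bounded range, unit-level effects vary little over distance $r$, and treatments farther than $r$ away move an outcome by at most $b$. If $b$ exceeds a fixed multiple of the standard error, the minimax detectable effect is asymptotically $4b$ plus that of a trial with $V/(2\sqrt3r^2)$ isolated clusters. A randomly placed hexagonal ``fried-egg'' design attains this value. For smaller $b$, that design retains at least 90 percent of the largest possible effective sample size. By contrast, inverse probability weighting of all well-surrounded units has worst-case asymptotic variance at least 14.5 times as large, for every fixed partition into clusters that are small relative to the region. When interference decays with exponent $\gamma\ge2$, we give an explicit number of hexagonal clusters whose detectable effect no procedure can reduce by more than 27 percent. For the global effect under additive spillovers, the figure is 7 percent.
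\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}\label{sintro}
%----------------------------------------------------------------------

When the clusters of a randomized trial are cut out of a continuously inhabited region, treatment in one cluster can change outcomes in the next. The designer must then decide how many clusters to form, how to draw them, and which units to analyze. \cite{leung2025} studies these decisions when interference decays with distance. He recommends globular clusters, derives the rate at which their number should grow, and estimates effects by inverse probability weighting of the ``well-surrounded'' units, those whose neighborhoods meet only one treatment arm. This is offered as an improvement on the fried-egg design of \cite{hayes2017}, which analyzes only the middle of each cluster and whose cost in efficiency he identifies as an open question.

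Rates cannot settle that question, because very different procedures share the optimal rate. Nor can they tell a designer whether a given region is large enough to detect a given effect.

\begin{example}[Vector control]\label{ehoman}
The malaria trial of \cite{homan2016} divided an island into 81 contiguous clusters, between which mosquitoes can travel. The scarce resource in such a trial is land. Given a contamination range, the designer needs to know how many independent comparisons the island can support.
\end{example}

\begin{example}[Cash transfers]
In his reanalysis of \cite{egger2022}, \cite{leung2025} excludes about 40 percent of villages, and several standard errors nearly double. Without an efficiency bound, one cannot tell how much of such a loss is the unavoidable price of protection against interference.
\end{example}

This paper provides such a bound. Our criterion is the one used to plan trials: the smallest effect detectable at a given size and power, here in the worst case over outcomes of a given variance. We optimize over every distribution of treatments, clustered or not, and every test. The results cover indirect, total and overall effects at any two distinct saturation levels. They assume that units are evenly spread over a convex region and, except where noted, that unit-level effects vary little within an interference radius $r$.

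Our main result is that the effective number of clusters equals the number of disjoint balls of radius $r$ that can be packed into the region (Theorem \ref{topt}). This holds in dimensions 1, 2, 8 and 24, provided the allowance for interference from beyond $r$ is at least a fixed multiple of the standard error. For the global effect and tests that are monotone in outcomes, no such proviso is needed. In the plane, the optimum is attained by a hexagonal fried-egg design whose position, orientation and scale are random. Whatever the allowance, this design has at least $\pi/\sqrt{12}\approx0.907$ of the best possible effective sample size.

The choice among rate-optimal procedures can matter a great deal. In the plane, the well-surrounded estimator has worst-case variance at least 14.5 times that of the hexagonal design, for any fixed partition into clusters that are small relative to the region (Theorem \ref{tipw}). With no restriction on effect heterogeneity, the factor is still at least 5.8.

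We then turn to polynomial decay with exponent $\gamma$. There we obtain a formula for the number of clusters that includes its constant and does not depend on the unit of length. We do not find the exact optimum in this model, but in the plane with $\gamma\ge2$, no procedure detects effects smaller than 0.73 times those detected by the hexagonal design (Theorem \ref{tpoly}). For the global effect under additive spillovers, the ratio is 0.93.

The closest work is \cite{leung2022,leung2025} and \cite{faridani2026}, the latter of whom prove rate optimality over all designs and linear estimators. \cite{faridanileung2026} obtain a similar result for spatial treatments, using a Mat\'ern process to keep sites apart. For networks, \cite{kandiros2026} bound the minimax risk over all designs and estimators, though their bounds need not match in order; see also \cite{karwa2026}. \cite{bojinov2023} and \cite{hu2026} optimize one-dimensional switchback designs for given estimators. To our knowledge, no sharp efficiency bound over all designs and tests was previously available under spatial interference in the plane.

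Our lower bound uses the auxiliary functions with which \cite{cohn2003} bound packing densities. The new observation is that these are the covariance functions of least favorable outcomes. Reducing to a hardest pair of Gaussian hypotheses follows \cite{donoho1994} and \cite{armstrong2018}. On the design side, randomized partitions appear in \cite{ugander2023} and isolated focal units in \cite{saintjacques2019}. The Fourier analysis of randomly placed lattices goes back to \cite{kendall1948}, and we borrow random dilation from numerical integration \citep{krieg2017,ullrich2017}.

Section \ref{smodel} sets out the model, and Section \ref{sests} examines the well-surrounded estimator and defines our design. Section \ref{sasymp} states the upper and lower bounds, which Section \ref{sopt} combines. Section \ref{sconclude} concludes. All proofs are in the appendix.

We write $B(x,s)$ for the closed Euclidean ball, $\omega_d$ for the volume of the unit ball in $\R^d$, $\Phi$ for the standard normal distribution function, and $\hat f(y)=\int f(x)e^{-2\pi\mathrm{i}\langle x,y\rangle}dx$ for the Fourier transform. Limits are as $n\to\infty$, and $C$ denotes a constant that depends on neither $n$ nor the potential outcomes.

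%----------------------------------------------------------------------
\section{Setup}\label{smodel}
%----------------------------------------------------------------------

We adopt the design-based framework of \cite{leung2025}. The population is a set $\N_n\subset\R^d$ of $n$ units, and $\N(i,s)=\N_n\cap B(i,s)$. Unit $i$ has a nonrandom potential outcome $Y_i(\bm d)$ for each $\bm d\in\{0,1\}^n$. The researcher draws an assignment $\bm D$ and observes $Y_i=Y_i(\bm D)$ for all $i$.

The study region is $\Omega_n=L_n\Omega$, where $\Omega$ is a fixed compact convex set with nonempty interior. Let $V_n$ be its volume. Given an interference radius $r_n$, the size of the region measured in neighborhoods is
\[
v_n=V_n/(\omega_dr_n^d).
\]

\begin{assump}[Locations]\label{aloc}
$\N_n\subset\Omega_n$, and $\Omega_n$ can be partitioned into measurable cells $\{A_i\}_{i\in\N_n}$ of volume $V_n/n$ with $A_i\subseteq B(i,h_n)$, where $h_n/r_n\to0$. For some $a>0$ and all large $n$, $n^a\le v_n\le n^{1-a}$.
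\end{assump}

Thus the region holds many neighborhoods, each holding many evenly spread units. Both increasing-domain and infill-increasing sequences are allowed. For $d\ge2$, independent uniform locations admit such cells with probability tending to one \citep{garcia2015}.

\subsection{Spatial Interference}

\begin{assump}[Interference]\label{aint}
For a given bounded sequence $b_n\ge0$, $|Y_i(\bm d)-Y_i(\bm d')|\le b_n$ whenever $\bm d$ and $\bm d'$ agree on $\N(i,r_n)$.
\end{assump}

Interference within distance $r_n$ is unrestricted, and $b_n$ is an allowance for everything beyond. The case $b_n=0$ is a finite contamination range. Assumption 3 of \cite{leung2025} imposes a bound of this kind at every radius, and we take it up in Section \ref{spoly}.

\subsection{Causal Estimands}

Fix saturation levels $p_1\ne p_0$ in $[0,1]$ and own treatments $d_1,d_0\in\{\varnothing,0,1\}$. For $t\in\{0,1\}$, let $Y_{ti}^*$ be the outcome of $i$ when all treatments are i.i.d.\ Bernoulli$(p_t)$, except that $i$'s own is set to $d_t$ if $d_t\ne\varnothing$. Define
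\[
\mu_{ti}=\E[Y_{ti}^*],\qquad \mu_t=\frac1n\sum_i\mu_{ti},\qquad \sigma_t^2=\frac1n\sum_i\E[(Y_{ti}^*-\mu_t)^2].
\]
The unit-level effects are $\tau_i=\mu_{1i}-\mu_{0i}$, and the estimand is $\theta^*=\mu_1-\mu_0$. This covers the indirect, total and overall effects of \cite{leung2025}, but not the direct effect, which has $p_1=p_0$. The \emph{global effect} is the case $p_1=1$, $p_0=0$, $d_1=d_0=\varnothing$.

\begin{assump}[Outcomes]\label{aout}
For a given constant $\sigma>0$, $\sigma_0^2+\sigma_1^2\le2\sigma^2$. Also $\max_{i,\bm d}|Y_i(\bm d)|\le\log n$.
\end{assump}

The spatial pattern of outcomes is unrestricted. We let the range grow slowly so that the variance is the binding constraint, as in a conventional power calculation. Our upper bounds apply to uniformly bounded outcomes, but our lower bounds use Gaussian ones.

For $g\in\R^{\N_n}$, let
\[
H(g)=\frac1n\sum_i\frac1{|\N(i,r_n)|}\sum_{j\in\N(i,r_n)}(g_i-g_j)^2.
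\]

\begin{assump}[Local Homogeneity]\label{ahom}
$H(\tau)\le\eta_n^2$ for a given sequence $\eta_n\to0$ with $\eta_n\ge1/n$.
\end{assump}

Effects may differ widely across the region. For example, $\tau_i$ can be any continuous function of $i/L_n$, for suitable $\eta_n$. Let $\Y_n$ be the set of potential outcomes satisfying Assumptions \ref{aint}--\ref{ahom}.

\subsection{Designs and Tests}

A \emph{design} is any distribution of $(\bm D,\Xi)$, where $\Xi$ is auxiliary randomness. A \emph{test} is any measurable rejection probability $\varphi(\bm D,\Xi,(Y_i)_i)$, and a \emph{procedure} is a design together with a test. For the global effect, a test is \emph{monotone} if it is nondecreasing in the outcomes of treated units and nonincreasing in those of untreated units. Comparing a difference of nonnegatively weighted means with a fixed cutoff is an example.

Fix a size $\alpha\in(0,1/2)$ and power $\beta\in(1/2,1)$. A procedure \emph{detects} $\delta>0$ if, over $\Y_n$, $\E[\varphi]\le\alpha$ whenever $\theta^*\le0$ and $\E[\varphi]\ge\beta$ whenever $\theta^*\ge\delta$. The \emph{minimax detectable effect} $\delta_n^*$ is the infimum of the $\delta$ detected by some procedure. With $\beta=1-\alpha$, it is also a lower bound on the length of every fixed-length confidence interval with coverage $1-\alpha$.

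Let $\zeta=\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)$. With $k$ isolated clusters whose outcomes have variance $\sigma^2$, the textbook detectable effect is $2\sigma\zeta/\sqrt k$. Interference from beyond $r_n$ can shift a contrast by $2b_n$ under the null and again under the alternative. We therefore say that a procedure has $k$ \emph{effective clusters} if its detectable effect is $4b_n+2\sigma\zeta/\sqrt k$.

%----------------------------------------------------------------------
\section{Estimators}\label{sests}
%----------------------------------------------------------------------

\subsection{Existing Approaches}

In \cite{leung2025}, a fixed partition $\{C_j\}$ of $\N_n$ receives i.i.d.\ Bernoulli$(q)$ arms $W_j$, and units in arm $t$ are treated independently with probability $p_t$. Let $T_{ti}$ indicate that every cluster meeting $\N(i,r_n)$ is in arm $t$ and, if $d_t\ne\varnothing$, that $D_i=d_t$. Suppose $p_{ti}=\E[T_{ti}]>0$. The well-surrounded estimator is the H\'ajek estimator with weights $T_{ti}/p_{ti}$. The variance in its normal approximation (his Theorem 4) is
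\[
\mathrm{AV}_n=\var\bigg(\frac1n\sum_i\bigg\{\frac{T_{1i}(Y_i-\bar\mu_1)}{p_{1i}}-\frac{T_{0i}(Y_i-\bar\mu_0)}{p_{0i}}\bigg\}\bigg),\quad \bar\mu_t=\frac1n\sum_i\E[Y_i\mid T_{ti}=1].
\]

\begin{theorem}[Well-Surrounded Estimator]\label{tipw}
Suppose Assumption \ref{aloc} holds. Take any $q\in(0,1)$ and any sequence of partitions whose largest cluster has diameter $o(L_n)$. There are potential outcomes in $\Y_n$, not depending on treatment at all, for which
\[
\mathrm{AV}_n\ge(4^d-o(1))\,4\sigma^2/v_n.
\]
\end{theorem}

In the plane, then, the estimator is worth at most $v_n/16$ isolated clusters. The reason is that each $W_j$ enters the weight of every unit within distance $r_n$ of $C_j$. Small clusters have large margins relative to their size, while large clusters are few.

\begin{remark}[Clustered standard errors]
The same mechanism makes covariances across clusters first-order. Take $d=1$, evenly spaced units, $k$ intervals of length $4r_n$, $q=1/2$, and the global effect. Let outcomes be $-\sigma$ on the left half of the region and $\sigma$ on the right. With $e_j=2W_j-1$, the mean of $T_{1i}/p_{1i}-T_{0i}/p_{0i}$ over an interior cluster is $2e_j+(e_{j-1}+e_{j+1})/2+o(1)$. Hence $k\,\mathrm{AV}_n\to9\sigma^2$, whereas its cluster-robust estimate converges to $4.5\sigma^2$. So the conventional cluster-robust estimator need not be conservative, contrary to the claim for $\hat\sigma^2(2)$ in Theorem 5 of \cite{leung2025}. The example does not bear on his other variance estimator, which includes these covariances.
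\end{remark}

\subsection{Our Approach}

A conventional fried-egg design never analyzes units near cluster boundaries, so it estimates an effect for the wrong population. We remove this bias by drawing the boundaries at random.

Let $\Lambda\subset\R^d$ be a lattice whose shortest nonzero vectors have length 2. Unit balls around its points form a packing of density $\Delta(\Lambda)=\omega_d/\det\Lambda$. The \emph{packing design} with parameter $\eps\in(0,1)$ proceeds as follows.
\begin{enumerate}
\item Draw $S$ uniformly from $[1-\eps,1]$ and, independently, a uniformly distributed orthogonal matrix $O$. Let $\Gamma_0=(r_n+h_n)S^{-1/d}O\Lambda$ and $\Gamma=\Gamma_0+U$, where $U$ is uniform on a fundamental domain of $\Gamma_0$.
\item Cluster units by their nearest point $x\in\Gamma$. Draw i.i.d.\ Bernoulli$(1/2)$ arms $W_x$, and treat units in arm $t$ independently with probability $p_t$.
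\item For each $x\in\Gamma\cap\Omega_n$, the \emph{focal unit} $i(x)$ is the one whose cell contains $x$. If $W_x=t$ and $d_t\ne\varnothing$, reset its treatment to $d_t$.
\end{enumerate}
The estimator $\hat\theta$ is the difference between the mean outcomes of focal units in arms 1 and 0, or zero if an arm has none. Almost surely, each $\N(i(x),r_n)$ lies inside the cluster of $x$.

The random shift gives every unit the same chance of being focal. It does not suffice by itself, because outcomes could oscillate with the period of the lattice. Rotation and dilation prevent any fixed pattern from staying in step with the design.

\begin{remark}
A unit can be a village whose outcome is an average over households, in which case $\sigma^2$ is the variance between villages. Our comparisons concern the worst case, where outcomes are strongly correlated over short distances. If outcomes are known to be weakly correlated, analyzing more units per cluster can do better.
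\end{remark}

%----------------------------------------------------------------------
\section{Asymptotic Theory}\label{sasymp}
%----------------------------------------------------------------------

Let $k_n=\Delta(\Lambda)v_n$, which to first order is the number of balls of radius $r_n$ that the lattice packs into the region. For the hexagonal lattice, $k_n=V_n/(2\sqrt3r_n^2)$.

\begin{theorem}[Packing Design]\label{tup}
Suppose Assumption \ref{aloc} holds, and fix $\Lambda$ and $\eps$. Let $s_n=2\sigma/\sqrt{(1-\eps)k_n}$.
\begin{enumerate}
\item[(a)] Uniformly over $\Y_n$, $\E[(\hat\theta-\theta^*)^2]^{1/2}\le2b_n+(1+o(1))s_n$. For each $u>0$ and either sign, also uniformly,
\[
\Prob\big(\pm(\hat\theta-\theta^*)>2b_n+us_n\big)\le1-\Phi(u)+o(1).
\]
\item[(b)] Let $d=2$, $\Lambda$ be hexagonal, and $\eps=2/3$. For large $n$ and all potential outcomes satisfying only Assumptions \ref{aint} and \ref{aout},
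\[
\E[(\hat\theta-\theta^*)^2]^{1/2}\le2b_n+\sqrt{2.5\cdot4\sigma^2/k_n}.
\]
\item[(c)] Under Assumptions \ref{aint} and \ref{aout} with $b_n\to0$, the standard deviation of focal outcomes in arm $t$ is $\sigma_t+o_p(1)$.
\end{enumerate}
\end{theorem}

As $\eps\to0$, the ratio of the variance in Theorem \ref{tipw} to $s_n^2$ approaches $4^d\Delta(\Lambda)$, which is $14.51$ for the hexagonal lattice. By part (b), the ratio is at least $5.8$ under arbitrary effect heterogeneity. By part (c), when $b_n\to0$ the usual two-sample formula estimates the variance needed for inference.

We now turn to lower bounds. Following \cite{cohn2003}, call an even continuous function $f\colon\R^d\to\R$ with $f(x)=O(|x|^{-d-1})$ \emph{admissible} if
\[
f(0)=1,\qquad f(x)\le0\ \text{ for }|x|\ge1,\qquad \hat f\ge0,\qquad \hat f(0)>0.
\]
The associated bound on packing density is $\Delta(f)=\omega_d2^{-d}/\hat f(0)$.

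\begin{theorem}[Efficiency Bound]\label{tlow}
Suppose Assumption \ref{aloc} holds.
\begin{enumerate}
\item[(a)] For any bounded $b_n\ge0$, $\ \delta_n^*\ge4b_n+(2\sigma\zeta-o(1))/\sqrt{v_n}$.
\item[(b)] For each admissible $f$, there is a constant $C_f$ depending only on $f$ such that, if $b_n\ge C_f\sigma\zeta/\sqrt{v_n}$ for large $n$, then
\begin{equation}\label{elow}
\delta_n^*\ge4b_n+\frac{2\sigma\zeta-o(1)}{\sqrt{\Delta(f)v_n}}.
\end{equation}
\item[(c)] For the global effect, if $\delta_n^*$ is defined over all designs and all monotone tests, then \eqref{elow} holds for any bounded $b_n\ge0$.
\end{enumerate}
\end{theorem}

A general design need not resemble a packing. It might use stripes or nested clusters, and the neighborhoods of the units it analyzes may overlap heavily. The one constraint is that a unit surrounded by arm 1 and a unit surrounded by arm 0 must be at least about $2r_n$ apart.

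To exploit this, we draw baseline outcomes from a Gaussian field with correlation function close to $f(\cdot/2r_n)$, which exists because $\hat f\ge0$. Since $f\le0$ outside the unit ball, units surrounded by opposite arms are never positively correlated. A difference of weighted means is then at least as variable as their sum, and the variance of the sum is bounded below through $\hat f(0)$. Lemma \ref{linterp} extends this reasoning to all tests. For every assignment, it finds a pattern of long-range interference, within the allowance $b_n$, that hides the effect equally well from any test.

%----------------------------------------------------------------------
\section{Optimal Design}\label{sopt}
%----------------------------------------------------------------------

The two bounds meet when some admissible $f$ has $\Delta(f)=\Delta(\Lambda)$. For $d=1$ and $\Lambda=2\mathbb Z$, one can take $f(x)=\max\{1-|x|,0\}$. Radial Schwartz functions with this property were constructed for the $E_8$ lattice by \cite{viazovska2017}, for the Leech lattice by \cite{cohn2017}, and for the hexagonal lattice by \cite{openai2026}. Let $\Delta_d$ be the density of the corresponding lattice, so that $\Delta_2=\pi/\sqrt{12}$.

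\begin{theorem}[Optimal Design]\label{topt}
Let $d\in\{1,2,8,24\}$, and suppose Assumption \ref{aloc} holds. There is a constant $C_d$, with $C_1=0$, such that if $b_n\ge C_d\sigma\zeta/\sqrt{v_n}$ for large $n$, then
\[
\delta_n^*=4b_n+\frac{2\sigma\zeta+o(1)}{\sqrt{\Delta_dv_n}}.
\]
This value is attained by the packing design, with $\eps\to0$ sufficiently slowly, and a test that rejects for large $\hat\theta$. For the global effect and monotone tests, the same holds for any bounded $b_n\ge0$.
\end{theorem}

Under these conditions, an optimal planar trial uses $V_n/(2\sqrt3r_n^2)$ hexagons whose inradius is the interference radius, and it analyzes their centers. Discarding all other units costs nothing to first order in the worst case.

We have not computed $C_2$, and we do not know the exact constant for unrestricted tests when $b_n$ is below the threshold. There, Theorems \ref{tup}(a) and \ref{tlow}(a) place the best effective number of clusters between $0.906\,v_n$ and $(1+o(1))v_n$.

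\begin{remark}
The planar function of \cite{openai2026} comes from a recent computer-assisted preprint, and we use it only for the case $d=2$ of Theorem \ref{topt}. One can instead apply Theorem \ref{tlow} to numerically constructed functions. \citet[footnote 5]{afkhami2020} report that these provably match $\Delta_2$ to more than a thousand decimal places.
\end{remark}

\subsection{Polynomial Decay}\label{spoly}

We next replace Assumption \ref{aint} with the model of \cite{leung2022,leung2025}, in which the radius becomes a choice variable.

\begin{assump}[Polynomial Decay]\label{apoly}
For given $c,\gamma>0$ and all $s\ge0$, $|Y_i(\bm d)-Y_i(\bm d')|\le c\min\{s^{-\gamma},1\}$ whenever $\bm d$ and $\bm d'$ agree on $\N(i,s)$.
\end{assump}

We consider two cases. In the \emph{general case}, $\Y_n$ is defined by Assumptions \ref{aout}--\ref{apoly}, and we set $m=4$. In the \emph{additive case}, the estimand is the global effect, outcomes must also have the form $Y_i(\bm d)=a_i+\sum_jw_{ij}d_j$, and we set $m=2$. Given a lattice with density $\Delta=\Delta(\Lambda)$, let
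\begin{equation}\label{ebar}
\bar\delta_n=\min_{r>0}\Big\{mc\,r^{-\gamma}+2\sigma\zeta\sqrt{\omega_dr^d/(\Delta V_n)}\Big\},
\end{equation}
and let $r_n$ be the minimizer. With $\lambda=d/(2\gamma+d)$, the implied number of clusters is
\begin{equation}\label{ek}
k_n=\Big(\frac{d\sigma\zeta}{mc\gamma}\Big)^{2\lambda}\Big(\frac{\Delta V_n}{\omega_d}\Big)^{1-\lambda}.
\end{equation}
The power of $V_n$ is the one found by \cite{leung2025}. Since $c$ scales like length to the power $\gamma$, \eqref{ek} does not depend on the unit of length.

\begin{theorem}[Polynomial Decay]\label{tpoly}
Suppose Assumption \ref{aloc} holds for this $r_n$. In either case, the packing design with $\eps\to0$ sufficiently slowly detects $(1+o(1))\bar\delta_n$, and over all procedures,
\[
\liminf_{n\to\infty}\ \delta_n^*/\bar\delta_n\ \ge\ m^{-\lambda}(1+\lambda)^{(1+\lambda)/2}\Delta^{(1-\lambda)/2}.
\]
For the hexagonal lattice, the right side exceeds $0.73$ for all $\gamma\ge2$ in the general case and $0.93$ for all $\gamma>0$ in the additive case.
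\end{theorem}

\subsection{Empirical Example}

\cite{leung2025} describes the region in Example \ref{ehoman} as roughly 12 by 4 km. For illustration, suppose it is evenly settled and contamination ends at 250 m, and ignore the boundary effects that our asymptotics neglect. Then $v_n\approx244$, so no procedure has more effective clusters than that. The hexagonal design has about 222. The well-surrounded estimator with the same radius is worth at most about 15 in the worst case. Read in the other direction, 81 hexagons would be the recommended number for a range of about 410 m.

%----------------------------------------------------------------------
\section{Conclusion}\label{sconclude}
%----------------------------------------------------------------------

For evenly spread populations with locally homogeneous effects, a worst-case power calculation under cross-cluster interference is simple. Count the disjoint interference neighborhoods that fit in the region, insert that count in the textbook formula, and add the allowance for long-range bias. A randomly placed hexagonal fried-egg design delivers this performance. Under the conditions of Theorem \ref{topt} no procedure does better, and for smaller allowances or polynomial decay we bound the possible gain explicitly. Exact constants remain open in those two cases, as well as for binary outcomes, uneven population density, and effects that vary substantially within a neighborhood.

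%----------------------------------------------------------------------
\newpage
\part*{Supplementary Appendix}
\renewcommand{\thesection}{SA.\arabic{section}}
\setcounter{section}{0}
\numberwithin{equation}{section}
%----------------------------------------------------------------------

We drop the subscript $n$ from $r,h,b,v,V,k$ and take $n$ large. Convexity gives two facts that we use without comment. For fixed $s$, the points within distance $sr$ of $\partial\Omega_n$ have volume $O(Vv^{-1/d})$. For $z\in\Omega_n$ and $s\le r$, $\vol(\Omega_n\cap B(z,s))\ge s^d/C$.

\section{Auxiliary Lemmas}

In the packing design, let $K=|\Gamma\cap\Omega_n|$, and let $\sum_x$ run over $\Gamma\cap\Omega_n$. For $g\in\R^{\N_n}$, write $\bar g$ and $s_g^2$ for its population mean and variance, and $\mathbb M g=K^{-1}\sum_xg_{i(x)}$. With $\Lambda^*$ the dual lattice, define
\[
\Theta=\sup_{y>0}\ \sum_{\nu\in\Lambda^*:\ y\le|\nu|^d<y/(1-\eps)}\frac1{\eps\,\omega_d|\nu|^d\det\Lambda}.
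\]
This is finite because $\Lambda^*$ has at most $Cy$ nonzero points with $|\nu|^d\le y$.

\begin{lemma}[Sampling]\label{lsamp}
Under Assumption \ref{aloc}, the following hold uniformly in $g$.
\begin{enumerate}
\item[(a)] $K=(1+o(1))Sk$ uniformly over $\Gamma$, and $\E[\sum_xg_{i(x)}\mid S]=(1+o(1))Sk\bar g$.
\item[(b)] $\E[(\mathbb Mg-\bar g)^2]\le(\Theta+o(1))s_g^2/k$.
\item[(c)] $\E[(\mathbb Mg-\bar g)^2]\le C\{H(g)+v^{-1/d}\max_ig_i^2\}/k$.
\item[(d)] For the hexagonal lattice and $\eps=2/3$, $\Theta=9\sqrt3/(2\pi)<2.49$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Interpolation]\label{linterp}
For each admissible $f$, there is $M_f\ge1$ with the following property. Let $x_1,\dots,x_N\in L\Omega$ carry signs $e_i\in\{-1,1\}$ such that $e_i=e_j$ whenever $|x_i-x_j|<1$. Let $F_{ij}=f(x_i-x_j)$. Then some $u\in\R^N$ satisfies
\[
1\le e_i(Fu)_i\le M_f\ \text{ for all }i,\qquad u'Fu\le(1+o(1))\vol(L\Omega)/\hat f(0),
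\]
where the $o(1)$ term vanishes as $L\to\infty$, uniformly in $N$, the points and the signs.
\end{lemma}

The lower bounds need a way to decide which arm surrounds a unit under an arbitrary assignment. Fix $\iota\in(0,1/4)$, and let $\mathcal Z$ be a maximal subset of $\Omega_n$ with pairwise distances exceeding $\iota r$. Every point of $\Omega_n$ is within $\iota r$ of $\mathcal Z$. Give $z\in\mathcal Z$ the \emph{label} $1$ under $\bm d$ if the treated share of units in $B(z,\iota r)$ is closer to $p_1$ than to $p_0$, and the label $-1$ otherwise. If all points of $\mathcal Z\cap B(i,(1-\iota)r)$ have the same label, let $e_i(\bm d)$ be that label. Otherwise let $e_i(\bm d)=0$. Let $\D_t$ be the set of assignments under which all labels equal $2t-1$.

\begin{lemma}[Labels]\label{llabel}
Under Assumption \ref{aloc}: (a) $e_i(\bm d)$ depends only on treatments in $\N(i,r)$; (b) $e_i(\bm d)e_j(\bm d)\ge0$ if $|i-j|\le2(1-2\iota)r$; and (c) the assignment defining $Y_{ti}^*$ lies in $\D_t$ with probability at least $1-n^{-3}$, for all $i$ and $t$.
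\end{lemma}

\begin{lemma}[Gaussian Outcomes]\label{lgauss}
Suppose Assumption \ref{aloc} holds. Let $(G_i)$ be centered Gaussian with covariance $\tilde\sigma^2g((i-j)/r)$, where $\tilde\sigma<\sigma$ and $g$ are fixed, $g(0)=1$, and $g$ vanishes at infinity. Let $\bar G$ be zero or $N(0,\log n)$. Suppose random potential outcomes satisfy $|Y_i(\bm d)|\le|\bar G|+|G_i|+C$ for all $i,\bm d$, and
\[
Y_i(\bm d)=\bar G+G_i+(t-1/2)\tau\quad\text{for }\bm d\in\D_t,
\]
where $\tau=O(1)$ is nonrandom. Then with probability tending to one, Assumptions \ref{aout} and \ref{ahom} hold and $|\theta^*-\tau|\le n^{-2}$.
\end{lemma}

\begin{lemma}[Testing]\label{ltest}
Let $\bm Y^+,\bm Y^-$ be random potential outcomes, drawn independently of the design. Suppose that for each $\bm d$, the vectors $\bm Y^\pm(\bm d)$ are Gaussian with a common covariance $\Sigma(\bm d)$ and means differing by $\bm m(\bm d)$, where
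\begin{equation}\label{emaha}
|w'\bm m(\bm d)|\le A\sqrt{w'\Sigma(\bm d)w}\quad\text{for all }w\in\R^n.
\end{equation}
Then the average rejection probabilities $\pi^\pm$ of any procedure satisfy
\begin{equation}\label{enp}
\pi^+\le\Phi(\Phi^{-1}(\pi^-)+A).
\end{equation}
Suppose further that $A<\zeta$ is fixed and, with probability tending to one, $\bm Y^\pm\in\Y_n$, $\theta^*\le0$ under $\bm Y^-$, and $\theta^*\ge\delta_n$ under $\bm Y^+$. Then $\delta_n^*\ge\delta_n$ for large $n$.
\end{lemma}

\section{Proofs}

\subsection{Theorem \ref{tipw}}

Order units by their first coordinate. Set $Y_i(\bm d)=a_i$, where $a_i=-\sigma$ for the first $\lfloor n/2\rfloor$ units, $a_i=\sigma$ for the last $\lfloor n/2\rfloor$, and $a_i=0$ for any remaining unit. These outcomes lie in $\Y_n$, and $\bar\mu_t=0$. Let $\Pi$ be the hyperplane at the median first coordinate.

The variables $\chi_j=(W_j-q)/\sqrt{q(1-q)}$ are centered and orthonormal. Let $C_j^+$ be the set of units within distance $r$ of $C_j$. Then
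\[
\E\Big[\Big(\frac{T_{1i}}{p_{1i}}-\frac{T_{0i}}{p_{0i}}\Big)\chi_j\Big]=\frac{\ind\{i\in C_j^+\}}{\sqrt{q(1-q)}}.
\]
Bessel's inequality and $q(1-q)\le1/4$ give
\[
\mathrm{AV}_n\ge\frac4{n^2}\sum_j\Big(\sum_{i\in C_j^+}a_i\Big)^2.
\]

Let $\bar R=o(L_n)$ bound the cluster diameters. Call a cluster good if one of its units is farther than $\bar R+2r$ from $\Pi\cup\partial\Omega_n$. With $E_j=\bigcup_{i\in C_j}A_i$, the sets $E_j$ of good clusters have total volume $(1-o(1))V$. For a good cluster, $a_i$ is constant on $C_j^+$ with absolute value $\sigma$, and the cells of $C_j^+$ cover the open $(r-2h)$-neighborhood of $E_j$. By the Brunn--Minkowski inequality and $x+y\ge2\sqrt{xy}$,
\[
\Big(\frac{V|C_j^+|}n\Big)^2\ge\big(\vol(E_j)^{1/d}+\omega_d^{1/d}(r-2h)\big)^{2d}\ge4^d\vol(E_j)\,\omega_d(r-2h)^d.
\]
Summing over good clusters proves the claim. \qed

\subsection{Theorem \ref{tup}}

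All bounds below are uniform over potential outcomes. Steps 1 and 2 do not use Assumption \ref{ahom}.

\medskip\noindent{\bf Step 1.} We first remove long-range interference. For each focal point $x$, let $Z_x$ be the mean outcome of $i(x)$ when the realized treatments in $\N(i(x),r)$ are kept and all others are redrawn i.i.d.\ Bernoulli$(p_{W_x})$. By Assumption \ref{aint}, $|Y_{i(x)}-Z_x|\le b$.

Focal neighborhoods lie in distinct clusters, so the pairs $(W_x,Z_x)$ are independent given $\Gamma$. Given also $W_x=t$, $Z_x$ is distributed as the conditional expectation of $Y^*_{ti(x)}$ given the treatments in $\N(i(x),r)$. Define
\[
X_x=2(2W_x-1)(Z_x-\mu_{W_x}),\qquad\bar X=\frac1K\sum_xX_x,\qquad q_i=2\sum_{t=0}^1\E[(Y_{ti}^*-\mu_t)^2].
\]
Then $|X_x|\le4\log n$, $q_i\le16\log^2n$, and $\bar q\le4\sigma^2$. Using Jensen's inequality for the second relation,
\begin{equation}\label{emom}
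\E[X_x\mid\Gamma]=\tau_{i(x)}-\theta^*,\qquad\E[X_x^2\mid\Gamma]\le q_{i(x)}.
\end{equation}

\medskip\noindent{\bf Step 2.} Let $K_t$ be the number of focal units in arm $t$, and let $\bar X_t=2K^{-1}\sum_x\ind\{W_x=t\}(Z_x-\mu_t)$, so that $\bar X=\bar X_1-\bar X_0$. When both arms are nonempty, the difference in means of the $Z_x$ equals
\[
\theta^*+\frac K{2K_1}\bar X_1-\frac K{2K_0}\bar X_0.
\]
Conditioning on $\Gamma$ and applying Lemma \ref{lsamp}(b) to $(\mu_{ti})_i$ gives $\E[\bar X_t^2]\le C\log^2n/k$. By Hoeffding's inequality, $|K_1/K-1/2|\le K^{-1/4}$ except with conditional probability at most $2e^{-2\sqrt K}$. Since $K\ge n^a/C$ and outcomes are bounded by $\log n$,
\begin{equation}\label{edec}
\hat\theta-\theta^*=\mathcal B+\bar X+\mathcal R,\qquad|\mathcal B|\le2b,\qquad\E[\mathcal R^2]=o(1/k).
\end{equation}
Here $\mathcal B$ is the difference in means of $Y_{i(x)}-Z_x$, or zero if an arm is empty.

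By \eqref{emom}, $\var(\bar X\mid\Gamma)\le K^{-2}\sum_x\{q_{i(x)}-(\tau_{i(x)}-\theta^*)^2\}$, where the summands are nonnegative. Lemma \ref{lsamp}(a) then yields
\begin{equation}\label{emse}
\E[\bar X^2]\le(1+o(1))\E[S^{-1}]\,\frac{\bar q-s_\tau^2}k+\E[(\mathbb M\tau-\theta^*)^2].
\end{equation}

\medskip\noindent{\bf Step 3.} We prove (a). By Lemma \ref{lsamp}(c) and Assumption \ref{ahom}, the last term of \eqref{emse} is $o(1/k)$. Since $S\ge1-\eps$, the first claim follows from \eqref{edec}.

For the second, let $s^2=K\var(\bar X\mid\Gamma)$. Lemma \ref{lsamp}(b) gives $s^2\le\mathbb Mq\le4\sigma^2+o_p(1)$. Condition on $\Gamma$. If $s\ge1/\log n$, the Berry--Esseen theorem applies with error at most $C\log n/(s\sqrt K)=o(1)$. If $s<1/\log n$, use Chebyshev's inequality. Together these give, for each $u>0$,
\[
\Prob\big(\pm\sqrt K(\bar X-\E[\bar X\mid\Gamma])>2\sigma u\big)\le1-\Phi(u)+o(1).
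\]
Both $\E[\bar X\mid\Gamma]=\mathbb M\tau-\theta^*$ and $\mathcal R$ are $o_p(k^{-1/2})$, and $K\ge(1-\eps-o(1))k$. The claim follows by continuity of $\Phi$.

\medskip\noindent{\bf Step 4.} For (b), $\E[S^{-1}]=\frac32\log3<\Theta$. By Lemma \ref{lsamp}(b), the right side of \eqref{emse} is at most $(\Theta+o(1))\bar q/k$. Now use Lemma \ref{lsamp}(d) and \eqref{edec}.

For (c), define $\tilde\sigma_t$ like $\sigma_t$, with $Y_{ti}^*$ replaced by its conditional expectation given the treatments in $\N(i,r)$. Minkowski's inequality gives $|\tilde\sigma_t-\sigma_t|\le b$. By Chebyshev's inequality given $\Gamma$ and Lemma \ref{lsamp}(b), the arm-$t$ sample means of $Z_x-\mu_t$ and $(Z_x-\mu_t)^2$ are $o_p(1)$ and $\tilde\sigma_t^2+o_p(1)$. Replacing $Z_x$ by $Y_{i(x)}$ changes a standard deviation by at most $b$. \qed

\subsection{Theorem \ref{tlow}}

Fix $\iota\in(0,1/4)$ and an admissible $f$. Set
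\[
\rho=2(1-2\iota)r,\qquad\bar k=\frac V{\rho^d\hat f(0)}=\frac{\Delta(f)v}{(1-2\iota)^d},\qquad\vartheta=\frac{(1-\iota)^2\sigma\zeta}{2\sqrt{\bar k}}.
\]
Let $x_i=i/\rho$. Let $(G_i)$ be centered Gaussian with covariance $(1-\iota)^2\sigma^2f(x_i-x_j)$, and let $\bar G\sim N(0,\log n)$ be independent of it. Call $i$ \emph{active} under $\bm d$ if $e_i(\bm d)\ne0$. Let $F=(f(x_i-x_j))$ be indexed by the active units.

\subsubsection{Part (b)}

{\bf Step 1.} We construct two priors. By Lemma \ref{llabel}(b), Lemma \ref{linterp} applies to the active units of any $\bm d$, with $L=L_n/\rho\to\infty$. Let $s(\bm d)=Fu$ for the resulting $u$. By the Cauchy--Schwarz inequality, uniformly in $\bm d$,
\begin{equation}\label{es}
1\le e_i(\bm d)s_i(\bm d)\le M_f,\qquad(w's(\bm d))^2\le(1+o(1))\,\bar k\,w'Fw\quad\text{for all }w.
\end{equation}
Take $C_f=(M_f-1)/(2\sqrt{\Delta(f)})$, so that $M_f\vartheta\le\vartheta+b$.

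For inactive units, set $Y_i^\pm(\bm d)=0$. For active units, set
\begin{gather*}
Y_i^\pm(\bm d)=\bar G+G_i+(b+\vartheta-n^{-1})e_i(\bm d)\pm\psi_i(\bm d),\\
\psi_i(\bm d)=\begin{cases}(b+\vartheta)e_i(\bm d)&\text{if }\bm d\in\D_0\cup\D_1,\\ \vartheta s_i(\bm d)&\text{otherwise.}\end{cases}
\end{gather*}

\medskip\noindent{\bf Step 2.} We check the assumptions. If $\bm d$ and $\bm d'$ agree on $\N(i,r)$, they give the same $e_i$ by Lemma \ref{llabel}(a). When this is nonzero, $e_i\psi_i$ lies in $[\vartheta,\vartheta+b]$ under both. So Assumption \ref{aint} holds.

Lemma \ref{lgauss} applies to $\bm Y^+$ with $\tau=4(b+\vartheta)-2/n$ and to $\bm Y^-$ with $\tau=-2/n$. Hence, with probability tending to one, both lie in $\Y_n$, with $\theta^*\ge4b+4\vartheta-3/n$ and $\theta^*\le0$ respectively.

\medskip\noindent{\bf Step 3.} We verify \eqref{emaha}. If $\bm d\in\D_0\cup\D_1$, all units are active, the mean difference is $\pm2(b+\vartheta)\ind$, and $w'\Sigma w\ge(w'\ind)^2\log n$. So \eqref{emaha} holds with $A=2(b+\vartheta)/\sqrt{\log n}\to0$.

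For any other $\bm d$, only active coordinates matter. The mean difference is $2\vartheta s(\bm d)$, and $w'\Sigma w\ge(1-\iota)^2\sigma^2w'Fw$. By \eqref{es}, \eqref{emaha} holds with $A=(1-\iota+o(1))\zeta$.

Lemma \ref{ltest}, with $A=(1-\iota/2)\zeta$, gives $\delta_n^*\ge4b+4\vartheta-3/n$ for large $n$. Since $1/n=o(v^{-1/2})$ and $\iota$ is arbitrary, \eqref{elow} follows.

\subsubsection{Part (a)}

Let $\omega=\omega_d2^{-d}$ and $f(x)=\vol(B(0,1/2)\cap B(x,1/2))/\omega$. This is admissible, with $\hat f(0)=\omega$ and $\Delta(f)=1$. The matrix $F$ is the Gram matrix in $L^2(\R^d)$ of the functions $\phi_i=\omega^{-1/2}\ind_{B(x_i,1/2)}$.

Balls of active units with opposite signs are disjoint. So we may define $g$ to equal $\omega^{-1/2}e_i$ on the ball of each active $i$ and zero elsewhere. Then $\langle\phi_i,g\rangle=e_i$ and $\|g\|_2^2\le(1+o(1))\bar k$. By the Cauchy--Schwarz inequality, \eqref{es} holds with $s_i(\bm d)=e_i(\bm d)$ and $M_f=1$. The proof of (b) now applies with $C_f=0$.

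\subsubsection{Part (c)}

Redefine $e_i(\bm d)$ to be $1$ if all of $\N(i,r)$ is treated, $-1$ if none of it is, and $0$ otherwise. Let $\D_1=\{\ind\}$ and $\D_0=\{\bm0\}$. Lemma \ref{llabel} remains true, and hence so does Lemma \ref{lgauss}. For part (b) of the former, the unit whose cell contains the midpoint of $i$ and $j$ lies in both neighborhoods.

Construct $\bm Y^\pm$ as in part (b). Step 3 did not use the condition on $b$, so their rejection probabilities satisfy \eqref{enp}. Construct $\check{\bm Y}^\pm$ in the same way with $e_i$ in place of $s_i$. Step 2 holds for this pair for every $b\ge0$.

On active units, $Y_i^+-\check Y_i^+$ is zero or has the sign of $e_i$, and $Y_i^--\check Y_i^-$ is its negative. Units with $e_i=1$ are treated and those with $e_i=-1$ are not. A monotone test therefore has $\check\pi^+\le\pi^+$ and $\check\pi^-\ge\pi^-$. So $\check\pi^\pm$ also satisfy \eqref{enp}, and we conclude as in the last paragraph of the proof of Lemma \ref{ltest}. \qed

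\subsection{Theorem \ref{topt}}

Fix $\eps$, $u_1>\Phi^{-1}(1-\alpha)$ and $u_2>\Phi^{-1}(\beta)$. Consider the test that rejects when $\hat\theta>2b+u_1s_n$, which is monotone for the global effect. By Theorem \ref{tup}(a), for large $n$ it detects every $\delta>4b+(u_1+u_2)s_n$. Letting $\eps\to0$ and $u_1+u_2\to\zeta$ sufficiently slowly, the packing design on any lattice detects
\begin{equation}\label{eup}
4b+(2\sigma\zeta+o(1))/\sqrt{\Delta(\Lambda)v}.
\end{equation}
The matching lower bound is Theorem \ref{tlow}(a) if $d=1$. Otherwise it is Theorem \ref{tlow}(b) or (c), applied to an admissible $f$ with $\Delta(f)=\Delta_d$. \qed

\subsection{Theorem \ref{tpoly}}

Let $Q=2\sigma\zeta\sqrt{\omega_d/(\Delta V)}$. Minimizing $mcr^{-\gamma}+Qr^{d/2}$ gives \eqref{ek} and
\begin{equation}\label{ebar2}
\bar\delta_n=(mc/\lambda)^\lambda\big(Q/(1-\lambda)\big)^{1-\lambda}.
\end{equation}
Both terms of \eqref{ebar} are of order $k^{-1/2}$, and $r\to\infty$.

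\subsubsection{Upper Bound}

Assumption \ref{apoly} implies Assumption \ref{aint} with $b=cr^{-\gamma}$, so the general case is \eqref{eup}.

In the additive case, Assumption \ref{apoly} gives $\sum_{j\notin\N(i,r)}|w_{ij}|\le b$. For $y\in\Gamma\setminus\{x\}$, let $\bar w_{xy}$ be the sum of $w_{i(x)j}$ over units $j$ in the cluster of $y$, so that $\sum_y|\bar w_{xy}|\le b$. With $e_x=2W_x-1$, we have $Y_{i(x)}-Z_x=\frac12\sum_{y\ne x}\bar w_{xy}(e_y-e_x)$. Since $K_t/K\to1/2$ in probability, the term $\mathcal B$ in \eqref{edec} satisfies
\[
\mathcal B=\frac1K\sum_x\sum_{y\ne x}\bar w_{xy}(e_xe_y-1)+o_p(b).
\]
Given $\Gamma$, the first term has mean at most $b$ in absolute value and variance at most $2K^{-2}\sum_{x,y}\bar w_{xy}^2\le2b^2/K$. Hence $|\mathcal B|\le b+o_p(k^{-1/2})$ uniformly. The tail bound of Theorem \ref{tup}(a) then holds with $b$ in place of $2b$, and \eqref{eup} holds with $2b$ in place of $4b$.

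\subsubsection{Lower Bound}

{\bf Step 1.} For $R>0$, let $\kappa(x)=\frac{c\gamma}{d\omega_d}\max\{|x|,R\}^{-\gamma-d}$. Integration in polar coordinates gives $\int_{|x|>s}\kappa\le cs^{-\gamma}$ for all $s>0$, and
\[
T\equiv\int\kappa=\frac{1+\lambda}{2\lambda}\,cR^{-\gamma},\qquad\|\kappa\|_2=\frac{1-\lambda}{2\lambda}\sqrt{\frac{1+\lambda}{\omega_d}}\,cR^{-\gamma-d/2}.
\]
Choose $R$ so that $\|\kappa\|_2\sqrt V=\sigma\zeta$. Then $R/r$ is constant, and
\[
R^{-\gamma-d/2}=\frac{\lambda Q\sqrt\Delta}{c(1-\lambda)\sqrt{1+\lambda}}.
\]
Raising this to the power $1-\lambda$ and using \eqref{ebar2},
\[
2T=m^{-\lambda}(1+\lambda)^{(1+\lambda)/2}\Delta^{(1-\lambda)/2}\,\bar\delta_n.
\]
It thus suffices to show that $\delta_n^*\ge(2-o(1))T$.

\medskip\noindent{\bf Step 2.} Fix $J>1$. Let $\tilde\kappa=(1-1/J)^2\kappa\,\ind_{B(0,JR)}$ and $\tilde T=\int\tilde\kappa$, so that $\tilde T\ge(1-1/J)^2(1-J^{-\gamma})T$.

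For $y\in\R^d$, let $P(y)$ be the nearest point of $\Omega_n$. In the general case, let $\ell(y,\bm d)$ be the label of the point of $\mathcal Z$ nearest $P(y)$, with ties broken in a fixed order. In the additive case, let $\ell(y,\bm d)=2d_j-1$, where $P(y)\in A_j$, and take $\D_1=\{\ind\}$ and $\D_0=\{\bm0\}$. By convexity, $|i-P(y)|\le|i-y|$. So in both cases, $\ell(y,\cdot)$ depends only on treatments in $\N(i,|i-y|+2\iota r)$, for any $i$.

Let $\phi_i=\tilde\kappa(i-\cdot)/\|\tilde\kappa\|_2$, and let $(G_i)$ be centered Gaussian with covariance $(1-1/J)^2\sigma^2\langle\phi_i,\phi_j\rangle$. Define
\[
Y_i^\pm(\bm d)=G_i+\frac{\tilde T-n^{-1}}2\,\ell(i,\bm d)\pm\frac12\int\tilde\kappa(i-y)\,\ell(y,\bm d)\,dy.
\]
In the additive case, these outcomes are additive.

\medskip\noindent{\bf Step 3.} We check Assumption \ref{apoly}. Let $s_0=(c/2T)^{1/\gamma}$, a constant multiple of $r$. Choose $\iota$ small enough that $2\iota r<s_0$ and $(1-1/J)^2(1-2\iota r/s_0)^{-\gamma}\le1$. Suppose $\bm d$ and $\bm d'$ agree on $\N(i,s)$. If $s\le s_0$, the two outcomes differ by at most $2T\le c\min\{s^{-\gamma},1\}$. If $s>s_0$, they differ by at most
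\[
\int_{|x|>s-2\iota r}\tilde\kappa\le(1-1/J)^2c(s-2\iota r)^{-\gamma}\le cs^{-\gamma}.
\]
The remaining assumptions follow from Lemma \ref{lgauss}, with $\tau=2\tilde T-1/n$ for $\bm Y^+$ and $\tau=-1/n$ for $\bm Y^-$.

\medskip\noindent{\bf Step 4.} The mean difference at unit $i$ is $\langle\phi_i,g\rangle$, where $g=\|\tilde\kappa\|_2\,\ell(\cdot,\bm d)$ on $\Omega_n+B(0,JR)$ and $g=0$ elsewhere. We have $\|g\|_2\le(1+o(1))(1-1/J)^2\sigma\zeta$. So \eqref{emaha} holds with $A=(1-1/J+o(1))\zeta$, and Lemma \ref{ltest} gives $\delta_n^*\ge2\tilde T-2/n$ for large $n$. Now let $J\to\infty$.

Finally, let $\Delta=\pi/\sqrt{12}$. The logarithm of the bound in the theorem is convex in $\lambda$, with derivative $\frac12\log\{e(1+\lambda)/(m^2\Delta)\}$. For $m=4$ this is negative, so the minimum over $\gamma\ge2$ is at $\lambda=1/3$, where the bound is $0.738\ldots$. For $m=2$ the minimum is at $\lambda=4\Delta/e-1$, where the bound is $0.9306\ldots$. \qed

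\subsection{Lemma \ref{lsamp}}

{\bf (a)} The Voronoi cells of $\Gamma$ have diameter $O(r)$ and volume $\det\Gamma_0=(r+h)^d\det\Lambda/S$. Hence $K\det\Gamma_0=(1+o(1))V$ and $V/\det\Gamma_0=(1+o(1))Sk$. Averaging $\sum_xg_{i(x)}$ over $U$ gives $V\bar g/\det\Gamma_0$.

\medskip\noindent{\bf (b)} Let $G$ equal $g_i-\bar g$ on $A_i$ and zero outside $\Omega_n$. Then $\hat G(0)=0$ and $\int|\hat G|^2=Vs_g^2$. The periodic function $U\mapsto\det\Gamma_0\sum_{x\in\Gamma_0}G(x+U)$ equals $K\det\Gamma_0\,(\mathbb Mg-\bar g)$. Its Fourier coefficients are the values of $\hat G$ on $\Gamma_0^*$. By Parseval's identity and (a),
\[
\E[(\mathbb Mg-\bar g)^2]\le\frac{1+o(1)}{V^2}\sum_{\nu\in\Lambda^*\setminus\{0\}}\E\bigg[\Big|\hat G\Big(\frac{S^{1/d}O\nu}{r+h}\Big)\Big|^2\bigg].
\]
The argument of $\hat G$ is uniformly distributed on the shell
\[
\{y:(1-\eps)|\nu|^d<(r+h)^d|y|^d\le|\nu|^d\},
\]
whose volume is $\eps\omega_d|\nu|^d/(r+h)^d$. The sum over $\nu$ of these uniform densities is at most $\Theta(r+h)^d\det\Lambda=(\Theta+o(1))V/k$. It vanishes for $|y|<c_0/r$, where $c_0>0$ depends only on $\Lambda$ and $\eps$. Therefore
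\begin{equation}\label{efour}
\E[(\mathbb Mg-\bar g)^2]\le\frac{\Theta+o(1)}{kV}\int_{|y|\ge c_0/r}|\hat G(y)|^2dy,
\end{equation}
which implies (b).

\medskip\noindent{\bf (c)} The quantity $r^{-d}\int_{|z|\le r/2}|e^{2\pi\mathrm i\langle y,z\rangle}-1|^2dz$ is a continuous function of $ry$. It is positive away from zero and has a positive limit at infinity, so it is bounded below on $|y|\ge c_0/r$. By Plancherel's theorem, the integral in \eqref{efour} is at most
\[
Cr^{-d}\iint_{|x-x'|\le r/2}(G(x)-G(x'))^2\,dx\,dx'.
\]
If $x\in A_i$ and $x'\in A_j$, then $j\in\N(i,r)$. Since $|\N(i,r)|\le n\omega_d(r+h)^d/V$, pairs inside $\Omega_n$ contribute at most $CVH(g)$. Pairs with one point outside contribute at most $CVv^{-1/d}\max_ig_i^2$.

\medskip\noindent{\bf (d)} The dual lattice is hexagonal. Rescale it to have minimal length 1, so that its determinant is $\sqrt3/2$. Then
\[
\Theta=\frac{3\sqrt3}{4\pi}\sup_{y>0}\mathcal S(y),\qquad\mathcal S(y)=\sum_{y\le|\nu|^2<3y}|\nu|^{-2}.
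\]
We show that the supremum is $\mathcal S(1)=6$. Raising $y$ to the next squared length cannot decrease $\mathcal S$, so it suffices to consider squared lengths.

Those below 48 are $1,3,4,9,12,16,25,27,36$, with 6 vectors each, and $7,13,19,21,28,31,37,39,43$, with 12 each. At $y=3,4,7,9,12,13,16$, the sums are $5.21$, $3.88$, $4.81$, $3.91$, $4.28$, $4.27$, $3.93$ to two decimals.

For $y\ge19$, note that $|x|^{-2}$ is subharmonic away from the origin, so $|\nu|^{-2}$ is at most its average over $B(\nu,1/2)$. These discs have disjoint interiors, which gives
\[
\mathcal S(y)\le8\log\frac{\sqrt{3y}+1/2}{\sqrt y-1/2}<5.9.
\]
\qed

\subsection{Lemma \ref{linterp}}

The quadratic program in step 2 is related to the characterization of the Lov\'asz number by \cite{luz2005}. Step 4 adapts the localization formula for Schr\"odinger operators \citep[Ch.~3]{cycon1987}.

\medskip\noindent{\bf Step 1.} We record two inequalities. Points of opposite sign are at distance at least 1, where $f\le0$, so
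\begin{equation}\label{esign}
e_ie_jF_{ij}\ge F_{ij}\quad\text{for all }i,j.
\end{equation}
For $w\in[0,\infty)^N$ and $z\in\mathbb Z^d$, let $w[z]$ be the total weight of the points in $z+[0,1)^d$. We claim that for some $c_f>0$,
\begin{equation}\label{ecoer}
w'Fw\ge c_f\sum_zw[z]^2.
\end{equation}
Choose $t\in(0,1/2]$ with $\hat f\ge\hat f(0)/2$ on $[-t,t]^d$, and let $g(x)=\prod_{l=1}^d\{\sin(\pi tx_l)/(\pi tx_l)\}^2$. Its transform is supported on that cube and bounded by $t^{-d}$, so $\hat f\ge\frac12\hat f(0)t^d\hat g$. Fourier inversion applies to $f$ because it is continuous and integrable with $\hat f\ge0$. Hence
\[
w'Fw\ge\tfrac12\hat f(0)t^d\sum_{i,j}w_iw_jg(x_i-x_j).
\]
Since $g\ge0$ everywhere and $g\ge(2/\pi)^{2d}$ on $[-1,1]^d$, \eqref{ecoer} follows.

\medskip\noindent{\bf Step 2.} Maximize $2\sum_iw_i-\sum_{i,j}w_iw_je_ie_jF_{ij}$ over $w\in[0,\infty)^N$. A maximizer exists by \eqref{esign} and \eqref{ecoer}. Set $u_i=e_iw_i$. The first-order conditions say that $e_i(Fu)_i\ge1$, with equality if $w_i>0$. With \eqref{esign}, they give
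\begin{equation}\label{ekkt}
u'Fu=\sum_iw_i,\qquad w_i(Fw)_i\le w_i\ \text{ for all }i.
\end{equation}

\medskip\noindent{\bf Step 3.} We bound the total weight. Let $E=L\Omega+B(0,\sqrt L)$. Uniformly over $x\in L\Omega$, $\int_Ef(x-y)dy=\hat f(0)+o(1)$. Since $\vol(E\setminus L\Omega)=o(L^d)$, it follows that $\iint_{E\times E}f(x-y)\,dx\,dy=(\hat f(0)+o(1))\vol(L\Omega)$.

The kernel $f(x-y)$ is positive semidefinite. Apply the Cauchy--Schwarz inequality for this kernel to the measure with masses $w_i$ at $x_i$ and Lebesgue measure on $E$:
\[
(\hat f(0)+o(1))^2\Big(\sum_iw_i\Big)^2\le w'Fw\cdot(\hat f(0)+o(1))\vol(L\Omega).
\]
By \eqref{ekkt}, $w'Fw\le\sum_iw_i=u'Fu$, which yields the stated bound on $u'Fu$.

\medskip\noindent{\bf Step 4.} We bound the local weights. Let $\bar f(z)=\sup\{|f(x)|:x\in z+[-1,1]^d\}$, which is summable over $\mathbb Z^d$. For an integer $l$ to be chosen, call $z+[0,l)^d$ with $z\in\mathbb Z^d$ a box. Let $Q$ be a box maximizing $\mathcal E=\sum_{z\in Q}w[z]^2$, and let $Q'$ be the concentric cube of side $3l$. Every integer translate of $Q'$ is a union of $3^d$ boxes, so the sum of $w[z]^2$ over it is at most $3^d\mathcal E$.

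Let $\phi_i=\max\{1-\operatorname{dist}_\infty(x_i,Q)/l,0\}$, which is 1 on $Q$ and 0 outside $Q'$. Multiply the inequality in \eqref{ekkt} by $\phi_i^2$, sum over $i$, and symmetrize:
\[
\sum_i\phi_i^2w_i\ge\sum_{i,j}\phi_i\phi_jw_iw_jF_{ij}+\frac12\sum_{i,j}(\phi_i-\phi_j)^2w_iw_jF_{ij}.
\]
The left side is at most $\sum_{z\in Q'}w[z]\le3^dl^{d/2}\sqrt{\mathcal E}$. The first sum on the right is at least $c_f\mathcal E$, by \eqref{ecoer} applied to $(\phi_iw_i)_i$. Every nonzero term of the second sum has a point in $Q'$, so half that sum is at most, in absolute value,
\[
\sum_{y\in\mathbb Z^d}\bar f(y)\min\Big\{1,\frac{|y|_\infty+1}l\Big\}^2\sum_{z\in Q'}w[z]\,w[z+y].
\]
The inner sum is at most $3^d\mathcal E$ by the Cauchy--Schwarz inequality. By dominated convergence, we can choose $l$, depending only on $f$, so that the display is at most $c_f\mathcal E/2$.

It follows that $\max_zw[z]\le\sqrt{\mathcal E}\le2\cdot3^dl^{d/2}/c_f$. Finally, $|(Fu)_i|\le\sqrt{\mathcal E}\sum_y\bar f(y)$, which is bounded by a constant depending only on $f$. \qed

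\subsection{Lemma \ref{llabel}}

The labels entering $e_i$ involve only units in $B(i,r)$, which gives (a). For (b), the midpoint of $i$ and $j$ lies in $\Omega_n$, so some $z\in\mathcal Z$ is within $\iota r$ of it. That point is within $(1-\iota)r$ of both units, so $e_i$ and $e_j$ cannot have opposite signs.

For (c), $B(z,\iota r)$ contains every unit whose cell meets $B(z,\iota r-h)$, and hence at least $n/(Cv)\ge n^a/C$ units. Resetting one treatment changes the treated share by $o(1)$. By Hoeffding's inequality, each label differs from $2t-1$ with probability at most $2e^{-n^a/C}$. A union bound over the $O(v)$ points of $\mathcal Z$ completes the proof. \qed

\subsection{Lemma \ref{lgauss}}

We have $|\bar G|+\max_i|G_i|=O_p(\sqrt{\log n})$. So with probability tending to one, $|\bar G|+\max_i|G_i|+C\le\log n$. On this event, Lemma \ref{llabel}(c) gives
\[
\max_i|\tau_i-\tau|\le4n^{-3}\log n,\qquad\sigma_t^2\le\frac1n\sum_iG_i^2+Cn^{-3}\log^2n.
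\]
The second bound uses the fact that centering at $\mu_t$ gives a smaller mean square than centering at $\bar G+(t-1/2)\tau$. The first bound implies Assumption \ref{ahom} and the claim about $\theta^*$.

The variable $n^{-1}\sum_iG_i^2$ has mean $\tilde\sigma^2<\sigma^2$ and variance $2\tilde\sigma^4n^{-2}\sum_{i,j}g((i-j)/r)^2$. This variance tends to zero, because $g$ vanishes at infinity and, for fixed $s$, the share of pairs within distance $sr$ is $O(1/v)$. Assumption \ref{aout} follows. \qed

\subsection{Lemma \ref{ltest}}

By \eqref{emaha}, $\bm m(\bm d)=\Sigma(\bm d)^{1/2}z$ for some $z$ with $|z|\le A$. Given $(\bm D,\Xi)$, the two laws of the observed outcomes are therefore images of $N(z,I)$ and $N(0,I)$ under a common affine map. The Neyman--Pearson lemma gives \eqref{enp} conditionally. The function $x\mapsto\Phi(\Phi^{-1}(x)+A)$ is concave, so Jensen's inequality gives it unconditionally.

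A procedure that detects $\delta_n$ has $\pi^-\le\alpha+o(1)$ and $\pi^+\ge\beta-o(1)$, where the $o(1)$ terms do not depend on the procedure. Since $\Phi(\Phi^{-1}(\alpha)+A)<\Phi(\Phi^{-1}(\alpha)+\zeta)=\beta$, this contradicts \eqref{enp} for large $n$. \qed

%----------------------------------------------------------------------
\end{document}
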